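# A Short Proof for Byzantine Resilient Federated Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short, self-contained proof of the main guarantee of Singh and Vaswani (2024a): their Byzantine-resilient AltGDmin algorithm learns a shared $r$-dimensional linear representation at a linear rate. The setting is theirs: noiseless Gaussian data, incoherent tasks, fresh samples in every round, and attackers in fewer than 40% of the batches of nodes. We add one explicit requirement for the local least-squares problems, namely $2r$ samples each. It is automatic when the number of nodes is a constant. The proof compares every honest gradient with one explicit matrix and then expands a square. It uses a single net argument, and the initial accuracy that it needs does not depend on the condition number.

## 1. Introduction

In multi-task linear representation learning, $q$ regression vectors in $\mathbb R^n$ lie in an unknown $r$-dimensional subspace. Once this subspace is known, a new task can be learned from few samples (Du et al., 2020). Alternating gradient descent and minimization (AltGDmin) finds it by alternating least squares for the task coefficients with a gradient step for the subspace (Nayer & Vaswani, 2023; Collins et al., 2021; Thekumparampil et al., 2021).

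Singh and Vaswani (2024a), henceforth SV, made this algorithm resilient to Byzantine nodes. They aggregate both the initial subspace estimates and the gradients by geometric medians (GMs). Their main result, Theorem 3.4, is proved in a long version (Singh & Vaswani, 2024b). That proof builds on lemmas of Nayer and Vaswani (2023) and on the simplified attack-free analysis of Vaswani (2024). It is the simplest earlier proof that we know of.

### 1.1. Contributions

We reprove this theorem for the same algorithm, under the model of Sec. 1.3 and with $2r$ samples per least-squares problem. No lemma from the AltGDmin literature is used. Three observations shorten the argument.

1. **The QR factor need not be estimated.** The distance to a subspace is at most the distance to any point in it. One choice of that point reduces the descent step to expanding a square.
2. **One reference gradient serves all nodes.** We measure deviations from it in terms of the residual $\|(I-UU^\top)\Theta^*\|_F$. On this scale a crude least-squares bound is enough.
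3. **The initialization matrix is exactly low rank plus Gaussian**, once we condition on the responses.

| Step | Earlier proof | This proof |
|---|---|---|
| Initialization | Mean and net-based concentration of a truncated matrix; $\sin\Theta$ theorem | Exact decomposition; norm of a Gaussian matrix |
| Least squares | Two net arguments; extreme singular values of the coefficient matrix | A product of two norms |
| Gradients | Net argument; comparison of expected gradients between nodes | Net argument around one explicit matrix |
| Descent | Ratio bound for QR, needing initial error of order $\kappa^{-2}$ | One square, needing a small constant initial error |

Here $\kappa$ is the condition number. The shorter proof also needs fewer samples. The intermediate results of SV ask for a factor $\kappa^{10}$ at initialization and $\kappa^4$ per iteration, while ours ask for $\kappa^2$ in both places. Hence the bound displayed in their Theorem 3.4 suffices as the *total* budget over all rounds. Remarks 3.5 and 3.6 explain the $2r$ requirement and the conventions behind their cost figures.

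### 1.2. Related Work

The algorithm, including the Subspace Median and the idea of its analysis, is due to SV. Lemma 3.1 is the standard robustness property of the GM (Minsker, 2015; Cohen et al., 2016; Chen, Su, & Xu, 2017). Our power-method estimate is also classical (see Halko, Martinsson, & Tropp, 2011). We prove all three for completeness.

Up to sign, our reference gradient is the population direction of the matrix Krasulina method for PCA. Tang (2019) analyzed that method using the same subspace distance and the fact that the noise shrinks with the residual. Expanding a square under a correlation bound is familiar from Candès, Li, and Soltanolkotabi (2015). Splitting a Gaussian vector along the signal is familiar from Plan, Vershynin, and Yudovina (2017). Without attacks, Collins et al. (2021) also allow an initial error that does not depend on $\kappa$.

Later work on Byzantine resilience treats other models. Singh, Abbasi, and Vaswani (2025) distribute the tasks, rather than the samples, among the nodes. Toso et al. (2026) give a local analysis for nonlinear representations.

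### 1.3. Problem Set up

Let $\Theta^*=[\theta_1^*,\dots,\theta_q^*]=U^*B^*$ be an $n\times q$ matrix of rank $r$, with $n\ge2$. Here $U^*$ is a *basis*, that is, an $n\times r$ matrix with orthonormal columns. Let $\sigma_1$ and $\sigma_r$ be the extreme nonzero singular values of $\Theta^*$, and let $\kappa=\sigma_1/\sigma_r$. We assume incoherence with a parameter $\mu\ge1$:
$$\|\theta_k^*\|=\|b_k^*\|\le\beta:=\mu\sigma_1\sqrt{r/q}\qquad\text{for all }k.$$

Each of $L$ nodes holds $\tilde m$ samples $(x,\ y=x^\top\theta_k^*)$ for each task $k$. All feature vectors are independent $\mathcal N(0,I_n)$. The samples are split into $2T+1$ parts of size $m=\lfloor\tilde m/(2T+1)\rfloor$. The nodes form $\tilde L$ batches of $\rho=L/\tilde L$ nodes, so a batch has $N=\rho m$ samples per task in each part.

**Attacks.** Fewer than $0.4\tilde L$ nodes are Byzantine, and the others are *good*. A batch is *clean* if all its nodes are good, so more than $0.6\tilde L$ batches are clean. The Byzantine set is fixed during initialization and may be chosen anew before each iteration.

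The attackers may collude and send anything. They may know the algorithm, all messages, and all samples of the current and earlier rounds. Sample splitting has its usual meaning: the samples that good nodes use in a round are independent of everything that happened before that round. In particular, the attackers do not see those samples in advance.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger=(A^\top A)^{-1}A^\top$. The letters $C$ and $c$ denote large and small numerical constants. "Whp" means with probability at least $1-n^{-20}$.

A *$\gamma$-GM* of points $z_i$ is a point $z$ that minimizes $\sum_i\|z-z_i\|$ up to a factor $1+\gamma$. Matrices are treated as vectors for this purpose. For bases $U$ and $V$, let
$$\mathrm{SD}_F(U,V):=\|(I-UU^\top)V\|_F=\|UU^\top-VV^\top\|_F/\sqrt2 .$$
This is a metric on subspaces. Orthogonal projection gives the nearest point of a subspace, so
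$$\mathrm{SD}_F(U,V)\le\|V-A\|_F\quad\text{whenever the columns of }A\text{ lie in }\operatorname{span}(U).\tag{1}$$

**Algorithm 1** (Algorithms 2 and 3 of SV). The center forms each batch sum from the messages of the nodes in that batch.

*Initialization, using the first part of the samples.*

1. For each batch $\vartheta$, with samples $(x_{ki},y_{ki})_{k\le q,\,i\le N}$, compute $\alpha_\vartheta=\frac{9\kappa^2\mu^2}{Nq}\sum_{k,i}y_{ki}^2$. Let $\alpha$ be the median of these numbers.
2. Draw a fresh $n\times r$ standard Gaussian matrix $\Omega$. For each batch, start from $V=\Omega$ and run $T_{pow}$ steps of $V\leftarrow\mathrm{QR}(\Theta_0\Theta_0^\top V)$ to obtain $V_\vartheta$, where
$$\Theta_0=\frac1N\sum_{k,i}y_{ki}\mathbf 1\{y_{ki}^2\le\alpha\}\,x_{ki}e_k^\top .$$
3. Compute a $\gamma_0$-GM $P_{gm}$ of the projectors $V_\vartheta V_\vartheta^\top$. Let $U_0$ be the $V_\vartheta$ whose projector is nearest to $P_{gm}$.

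*Iteration $t=1,\dots,T$, with $U=U_{t-1}$.* Node $\ell$ uses two new parts, $(X_{k\ell},y_{k\ell})$ and $(X'_{k\ell},y'_{k\ell})$, whose feature matrices are $m\times n$.

4. Node $\ell$ computes $b_{k\ell}=(X_{k\ell}U)^\dagger y_{k\ell}$ and $\theta_{k\ell}=Ub_{k\ell}$ for all $k$.
5. For each batch, compute $G_\vartheta=\frac1N\sum_{\ell\in\vartheta}\sum_kX_{k\ell}'^\top(X'_{k\ell}\theta_{k\ell}-y'_{k\ell})b_{k\ell}^\top$.
6. Discard each $G_\vartheta$ with $\|G_\vartheta\|_F>\omega$, and let $G$ be a $\gamma$-GM of the rest. Set $U_t=\mathrm{QR}(U-\eta G)$.

Until Theorem 3.4, we assume
$$N\sigma_r^2\ge C(n+q)r\beta^2,\qquad m\ge C\log(nq),\qquad m\ge2r,\qquad T_{pow}\ge C\log n.\tag{2}$$

**Standard facts.** Besides elementary linear algebra and probability, we use the following.

- **(F1)** Let $Z$ be an $a\times b$ standard Gaussian matrix. With probability at least $1-2e^{-s^2/2}$, we have $\|Z\|\le\sqrt a+\sqrt b+s$ and, if $a\ge b$, also $\sigma_{\min}(Z)\ge\sqrt a-\sqrt b-s$ (Davidson & Szarek, 2001, Theorem II.13).
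- **(F2)** Let $\xi_i$ be independent with $|\xi_i|\le K_i|z_iz_i'|$, where $z_i$ and $z_i'$ are standard normal and possibly correlated. Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1) gives
$$\Pr\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>s\Big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\sum_iK_i^2},\frac s{\max_iK_i}\Big\}\Big).$$
- **(F3)** There is a set of at most $5^d$ unit vectors $w\in\mathbb R^d$ such that $\|v\|\le2\max_w\langle w,v\rangle$ for all $v$. A $1/2$-net of the sphere has this property (Vershynin, 2018, Corollary 4.2.13).
- **(F4)** Let $S_1,\dots,S_J$ be the partial sums of independent symmetric random matrices. Lévy's inequality states that $\Pr(\max_j\|S_j\|>s)\le2\Pr(\|S_J\|>s)$ (Ledoux & Talagrand, 1991, Proposition 2.3).

## 2. Analysis of One Clean Batch

All probabilistic estimates are in this section. Fix the radius $\bar\delta:=1/2000$.

### 2.1. Spectral Initialization

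**Lemma 2.1 (Batch subspace).** For a clean batch $\vartheta$, the following holds with probability at least $1-3n^{-20}$. We have $\alpha_\vartheta\ge4\beta^2$, and if also $\alpha\ge4\beta^2$, then $\mathrm{SD}_F(V_\vartheta,U^*)\le\bar\delta/20$.

*Proof.* Write $\theta_k^*=\|\theta_k^*\|u_k$ with $u_k$ a unit vector. Split $x_{ki}=\zeta_{ki}u_k+x_{ki}^\perp$, where $\zeta_{ki}=u_k^\top x_{ki}$. The two components are independent, and $y_{ki}=\|\theta_k^*\|\zeta_{ki}$. Therefore $\Theta_0=\Theta^*\operatorname{diag}(w)+E$, where
$$w_k=\frac1N\sum_i\zeta_{ki}^2\mathbf 1\{y_{ki}^2\le\alpha\},\qquad E=\frac1N\sum_{k,i:\ y_{ki}^2\le\alpha}y_{ki}x_{ki}^\perp e_k^\top .$$

*Signal.* A standard normal $\zeta$ has $\mathbb E[\zeta^2\mathbf 1\{|\zeta|\le2\}]>0.7$. By (F2) and $N\ge C\log(nq)$, whp
$$\frac12\le\frac1N\sum_i\zeta_{ki}^2\mathbf 1\{|\zeta_{ki}|\le2\}\le\frac1N\sum_i\zeta_{ki}^2\le4\qquad\text{for all }k.$$
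Condition on $\zeta_{ki}$'s with this property. Then $\alpha_\vartheta\ge4.5\kappa^2\mu^2\|\Theta^*\|_F^2/q\ge4\beta^2$. Moreover, $\alpha\ge4\beta^2$ implies $w_k\ge1/2$ for all $k$.

*Noise.* List the independent symmetric matrices $y_{ki}x_{ki}^\perp e_k^\top/N$ in order of increasing $|y_{ki}|$. However the attackers influence $\alpha$, the matrix $E$ is a partial sum of this list.

Append to the list the matrices $y_{ki}\zeta'_{ki}u_ke_k^\top/N$, with new independent standard normals $\zeta'_{ki}$. The full sum has the law of $Z\operatorname{diag}(\|y_k\|/N)$, where $Z$ is $n\times q$ standard Gaussian and $\|y_k\|^2=\sum_iy_{ki}^2\le4N\beta^2$. By (F4), (F1) and (2), whp
$$\|E\|\le C\beta\sqrt{(n+q)/N}\le\bar\delta\sigma_r/(160\sqrt r).$$

Now suppose that $\alpha\ge4\beta^2$. The matrix $\Theta^*\operatorname{diag}(w)$ has rank $r$, and its $r$-th singular value is at least $\sigma_r/2$. By Weyl's inequality, the $r$-th singular value of $\Theta_0$ is at least $\sigma_r/4$, and all later ones are at most $\sigma_r/8$. Let $\hat US\hat V^\top$ be the rank-$r$ truncated SVD of $\Theta_0$. Since $\hat U=\Theta_0\hat VS^{-1}$ differs by $E\hat VS^{-1}$ from a matrix with columns in $\operatorname{span}(U^*)$, (1) gives
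$$\mathrm{SD}_F(U^*,\hat U)\le4\sqrt r\,\|E\|/\sigma_r\le\bar\delta/40.$$

*Power method.* Put $p=T_{pow}$ and $A=(\Theta_0\Theta_0^\top)^p\,\Omega\,(\hat U^\top\Omega)^{-1}S^{-2p}$. The columns of $A$ lie in $\operatorname{span}(V_\vartheta)$, and $\hat U^\top A=I$. By (1) and the singular value gap,
$$\mathrm{SD}_F(V_\vartheta,\hat U)\le\|(I-\hat U\hat U^\top)A\|_F\le4^{-p}\,\|\Omega\|\,\|(\hat U^\top\Omega)^{-1}\|_F .$$
Given $\Theta_0$, the matrix $\hat U^\top\Omega$ is $r\times r$ standard Gaussian. The norm of row $j$ of its inverse is the reciprocal of the distance from column $j$ to the span of the other columns. That distance has the law of $|\zeta|$, and $\Pr(|\zeta|\le s)\le s$. Together with (F1), this shows that the product of the last two norms is whp at most $n^C$. For $p\ge C\log n$, the right side is thus at most $\bar\delta/40$. ∎

### 2.2. Least Squares and the Gradient

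Condition on the past, so that the current basis $U$ is fixed. Define
$$M=U^\top U^*,\qquad\Delta=U^*-UM,\qquad\delta=\|\Delta\|_F=\mathrm{SD}_F(U,U^*),\qquad D=\|\Delta B^*\|_F,$$
and assume that $\delta\le\bar\delta$. Split $\theta_k^*=Ug_k+d_k$, where $g_k=Mb_k^*$ and $d_k=\Delta b_k^*$. Then $U^\top d_k=0$ and
$$\sum_k\|d_k\|^2=D^2,\qquad\sigma_r\delta\le D\le\sigma_1\delta,\qquad\|g_k\|\le\beta,\qquad\|d_k\|\le\delta\|\theta_k^*\|\le\delta\beta.\tag{3}$$
The reference gradient is
$$\bar G:=-\sum_kd_kg_k^\top=-\Delta B^*B^{*\top}M^\top,\qquad\text{which satisfies }\|\bar G\|_F\le\sigma_1D.$$
At a good node, the least-squares errors are
$$f_{k\ell}:=b_{k\ell}-g_k=(X_{k\ell}U)^\dagger X_{k\ell}d_k,\qquad h_{k\ell}:=\theta_{k\ell}-\theta_k^*=Uf_{k\ell}-d_k.$$

**Lemma 2.2 (Least squares).** At a good node $\ell$, whp, for all $k$,
$$\sigma_{\min}(X_{k\ell}U)\ge\sqrt m/4,\qquad\|f_{k\ell}\|\le5\|d_k\|,\qquad\|h_{k\ell}\|\le6\|d_k\|,\qquad\|b_{k\ell}\|\le2\beta.\tag{4}$$

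*Proof.* Use (F1) with $s=0.04\sqrt m$, the bounds on $m$ in (2), and a union bound over $k$. This gives the first inequality and $\|X_{k\ell}d_k\|\le\frac54\sqrt m\,\|d_k\|$. Dividing gives the second inequality. The other two follow from the triangle inequality and (3). ∎

**Lemma 2.3 (Batch gradient).** Let $a:=\sigma_rD/60+30D^2$. For a clean batch $\vartheta$, the probability that (4) holds at all its nodes but $\|G_\vartheta-\bar G\|_F>a$ is at most $n^{-20}$.

*Proof.* If $D=0$, both matrices vanish, so assume $D>0$. Sums run over $k\le q$ and $\ell\in\vartheta$, and we drop these indices. The identity $hb^\top=-dg^\top+Ufg^\top+hf^\top$ gives
$$G_\vartheta-\bar G=\underbrace{\frac1N\sum(X'^\top X'-mI)hb^\top}_{R_1}+\underbrace{\frac1\rho\sum Ufg^\top}_{R_2}+\underbrace{\frac1\rho\sum hf^\top}_{R_3}.$$
Under (4), $\|R_3\|_F\le30D^2$. For the other two terms, fix an $n\times r$ matrix $W$ with $\|W\|_F=1$, and put $s=\sigma_rD/240$.

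For $R_1$, condition on matrices $X$ that satisfy (4). Then $N\langle W,R_1\rangle$ is the centered sum of the independent products $(x^\top Wb)(x^\top h)$, one for each row $x^\top$ of each $X'$. Apply (F2) with $K=12\beta\|d_k\|$. By (3),
$$\sum K^2=144N\beta^2D^2,\qquad\max K\le12\beta^2D/\sigma_r .$$
So $\langle W,R_1\rangle>s$ with probability at most $2\exp(-cN\sigma_r^2/\beta^2)$.

For $R_2$, condition only on matrices $XU$ that satisfy the first inequality of (4). Since $U^\top d=0$, the vector $Xd$ is independent of $XU$. The vectors $f$ are therefore independent centered Gaussians, with covariances
$$\|d\|^2(U^\top X^\top XU)^{-1}\preceq16\|d\|^2I/m .$$
Thus $\langle W,R_2\rangle=\rho^{-1}\sum f^\top U^\top Wg$ is centered Gaussian with variance at most $16\beta^2D^2/N$. It exceeds $s$ with probability at most $\exp(-cN\sigma_r^2/\beta^2)$.

By (F3) in dimension $nr$, the probability that (4) holds and $\|R_1+R_2\|_F>4s$ is at most $3\cdot5^{nr}\exp(-cN\sigma_r^2/\beta^2)$. By (2), this is at most $n^{-20}$. ∎

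## 3. Resilient Federated Representation Learning

Once the events of Sec. 2 hold, the argument is deterministic and applies to all Byzantine messages.

**Lemma 3.1 (Geometric median).** Suppose that $z_1,\dots,z_J$ all lie within distance $b$ of $z_0$, and that $j\ge0.6J$ of them lie within distance $a$ of $z_0$. Then every $\gamma$-GM $z$ satisfies $\|z-z_0\|\le6a+5\gamma b$.

*Proof.* Let $u=\|z-z_0\|$. The difference $\|z-z_i\|-\|z_0-z_i\|$ is at least $u-2a$ for the $j$ near points, and at least $-u$ for the others. These differences sum to at most $\gamma Jb$. Hence $(2j-J)u\le2ja+\gamma Jb$. Finally, $2j-J\ge j/3\ge J/5$. ∎

### 3.1. GM-based Initialization

**Theorem 3.2 (Initialization).** Assume (2) and $\gamma_0\le\bar\delta/(30\sqrt r)$. With probability at least $1-3Ln^{-20}$, we have $\mathrm{SD}_F(U_0,U^*)\le\bar\delta$.

*Proof.* Apply Lemma 2.1 to every clean batch. These batches are a majority, so $\alpha\ge4\beta^2$. Every clean projector is therefore within $a_0=\sqrt2\,\bar\delta/20$ of $P^*=U^*U^{*\top}$. Every other projector is within $\sqrt{2r}$ of $P^*$. Lemma 3.1 gives
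$$u:=\|P_{gm}-P^*\|_F\le6a_0+5\gamma_0\sqrt{2r}.$$
A clean projector is within $a_0+u$ of $P_{gm}$, and hence so is the selected one. Thus
$$\mathrm{SD}_F(U_0,U^*)\le(a_0+2u)/\sqrt2\le13\bar\delta/20+10\gamma_0\sqrt r\le\bar\delta.\qquad∎$$

### 3.2. GM-based Iterations and the Complete Guarantee

**Lemma 3.3 (Error decay).** Assume (2), $\delta=\mathrm{SD}_F(U,U^*)\le\bar\delta$, $0<\eta\le0.5/\sigma_1^2$ and $\omega\ge2\sigma_1^2\delta$. With probability at least $1-2Ln^{-20}$, (4) holds at all good nodes and the next iterate $U^+$ satisfies
$$\mathrm{SD}_F(U^+,U^*)\le(1-0.4\eta\sigma_r^2)\,\delta+10\eta\gamma\omega .$$

*Proof.* By Lemmas 2.2 and 2.3, with the stated probability (4) holds at all good nodes and every clean $G_\vartheta$ is within $a$ of $\bar G$. By (3) and $30\delta\le1/60$,
$$6a\delta\le D^2/5,\qquad6a\le\sigma_1D/5.\tag{5}$$
A clean gradient has norm at most $\sigma_1D+a\le\omega$, so it is retained. Every retained gradient is within $2\omega$ of $\bar G$. By Lemma 3.1, we can write
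$$G=\bar G+R+R',\qquad\|R\|_F\le6a,\qquad\|R'\|_F\le10\gamma\omega .$$
Apply (1) with $A=(U-\eta G)M$. Since $\|M\|\le1$,
$$\mathrm{SD}_F(U^+,U^*)\le\|\Delta+\eta GM\|_F\le\|\Delta+\eta(\bar G+R)M\|_F+10\eta\gamma\omega .$$
The identity $M^\top M=I-\Delta^\top\Delta$ gives
$$\langle\Delta,\bar GM\rangle=-\operatorname{tr}\big(\Delta^\top\Delta B^*B^{*\top}M^\top M\big)=-D^2+\|\Delta^\top\Delta B^*\|_F^2\le-(1-\delta^2)D^2 .$$
Now expand the square, using (5), $\eta\sigma_1^2\le1/2$ and $D\ge\sigma_r\delta$:
$$\begin{aligned}\|\Delta+\eta(\bar G+R)M\|_F^2&\le\delta^2-2\eta(1-\delta^2)D^2+0.4\eta D^2+\eta^2(1.2\sigma_1D)^2\\&\le\delta^2-0.8\eta D^2\\&\le(1-0.4\eta\sigma_r^2)^2\delta^2.\qquad∎\end{aligned}$$

SV leave the threshold $\omega$ and the GM accuracy in the iterations unspecified. The final result gives values for both.

**Theorem 3.4 (Complete guarantee).** In the model of Sec. 1.3, let $0<\epsilon\le1/2$. Run Algorithm 1 with
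$$T=\lceil12\kappa^2\log(1/\epsilon)\rceil,\quad T_{pow}\ge C\log n,\quad\eta=0.5/\sigma_1^2,\quad\omega=\sigma_1^2,\quad\gamma_0\le c/\sqrt r,\quad\gamma\le c\epsilon/\kappa^2 .$$
Suppose that
$$\tilde mq\ge C\kappa^4\mu^2(n+q)r^2\log(1/\epsilon)\,\frac{\tilde L}L,\qquad\tilde m\ge C\kappa^2\max(\log q,\log n)\log(1/\epsilon),$$
and that $m\ge2r$. Then, with probability at least $1-TLn^{-10}$,
$$\mathrm{SD}_F(U^*,U_T)\le\epsilon\qquad\text{and}\qquad\|\theta_{k\ell}-\theta_k^*\|\le\epsilon\|\theta_k^*\|$$
for all $k$ and all good nodes $\ell$ in the last iteration.

Each node communicates $O((n+q)rT_{pow}+nrT)$ numbers and performs $O(nqr(T_{pow}+mT))$ operations. The center computes one GM in dimension $n^2$ and $T$ GMs in dimension $nr$, each of at most $\tilde L$ points.

*Proof.* We have $m\ge\tilde m/(60\kappa^2\log(1/\epsilon))$, so the hypotheses imply (2). Let $\delta_t=\mathrm{SD}_F(U_t,U^*)$, and take $c\le\bar\delta/50$. Theorem 3.2 gives $\delta_0\le\bar\delta$. Whenever $\delta_{t-1}\le\bar\delta$, Lemma 3.3 gives
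$$\delta_t\le\Big(1-\frac{0.2}{\kappa^2}\Big)\delta_{t-1}+\frac{0.2}{\kappa^2}\,\epsilon\bar\delta\le\bar\delta .$$
By induction, $\delta_t\le(e^{-0.2t/\kappa^2}+\epsilon)\bar\delta$ for all $t\le T$. The total failure probability is at most $(3+2T)Ln^{-20}\le TLn^{-10}$.

In particular, $\delta_{T-1}$ and $\delta_T$ are at most $2\epsilon\bar\delta\le\epsilon/6$. By (3) and (4) in the last iteration,
$$\|\theta_{k\ell}-\theta_k^*\|\le6\delta_{T-1}\|\theta_k^*\|\le\epsilon\|\theta_k^*\|.$$

At a node, a power step exchanges $O((n+q)r)$ numbers and costs $O(nqr)$ operations. An iteration exchanges $O(nr)$ numbers and costs $O(mnqr)$. Forming the local part of $\Theta_0$ costs $O(mnq)$. The GM counts are those of steps 3 and 6. ∎

**Remark 3.5 (The condition $m\ge2r$).** The first sample bound gives $m\ge Cr^2/\rho$. So $m\ge2r$ is automatic if $\rho\le r$. It is also automatic if $L$ is a numerical constant, which is the standing assumption of Singh and Vaswani (2024b).

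For very large batches, the bounds printed in SV allow $m<r$, and then step 4 is undefined. Some condition of this kind is therefore necessary. The least-squares lemma behind the earlier proof needs $m\ge Cr$ (Vaswani, 2024, Lemma 4.1). We make no claim for $r\le m<2r$.

**Remark 3.6 (Costs).** Take $T_{pow}=C\log n$; the larger value used by SV is also allowed. For constant $\kappa$ and $q=O(n)$, the communication is $O(nr\log(n/\epsilon))$, as SV state. The node time is $O(m\cdot nqr\log(n/\epsilon))$. Their figure omits the factor $m$. Some dependence on $m$ is unavoidable, because a node must read its samples.

The algorithm of Cohen et al. (2016, Theorem 1) finds a $\gamma$-GM of $J$ points in $\mathbb R^d$, with constant probability, in time $O(Jd\log^3(J/\gamma))$. The GM of the projectors thus fits within the center cost $n^2\tilde L\log^3(\tilde Lr/\epsilon)$ quoted by SV. That figure leaves out the $T$ smaller GMs and the sums, QR steps and projector products.

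As in their Theorem 3.4, our probability bound takes the GM computations to be successful. To include their failures, repeat each one $C\log n$ times and keep the output with the smallest objective. This adds $(T+1)n^{-20}$ to the failure probability in the proof, which remains below $TLn^{-10}$.

**Remark 3.7 (One part per iteration).** We followed the splitting in Algorithm 1 of SV. The theorem also holds if steps 4 and 5 use the same part.

To see this, let the $m-r$ columns of $Q$ be an orthonormal basis of $\operatorname{span}(XU)^\perp$. Then $Xh=-QQ^\top Xd$, and so $X^\top Xh=-(Q^\top X)^\top(Q^\top X)d$. Given $XU$, the matrix $Q^\top X$ is independent of $f$, because $(XU)^\dagger Q=0$. It has the law of $X'(I-UU^\top)$, where $X'$ is standard Gaussian with $m-r$ rows.

Put $\lambda=1-r/m\ge1/2$. Jointly with the $f$'s, the matrix $G_\vartheta/\lambda$ has the law of $(I-UU^\top)(\bar G+R_1+R_3)$, where $(h,m,N)$ is replaced by $(-d,m-r,\lambda N)$ in $R_1$ and $R_3$. The estimates for these two terms use only $\|f\|\le5\|d\|$, and $(I-UU^\top)\bar G=\bar G$. Hence Lemma 2.3 holds for $G_\vartheta/\lambda$, and Lemma 3.3 holds with $(\eta,\omega)$ replaced by $(\lambda\eta,\omega/\lambda)$. The proof of Theorem 3.4 then applies with $0.1$ in place of $0.2$.

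## 4. Conclusions and Future Work

In the noiseless, sample-split Gaussian model, with $2r$ samples per least-squares problem, the guarantee of SV follows from three estimates for clean data, the robustness of the GM, and one expanded square. We have not treated noisy responses or attackers who see future samples. It would also be interesting to reduce the factor $r^2$ per iteration to $r$, as Vaswani (2024) did without attacks.
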